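\documentclass[conference, letterpaper, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Necessity of $t$-Designs for Optimal Locally Private Distribution Estimation in Every Symmetric Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Block designs give exactly optimal protocols for locally private distribution estimation under squared error. Gentle proved a converse for that loss and asked about other norms. We prove that designs are necessary for every power of every permutation-invariant norm, at every alphabet size $v$ and privacy level, with no structural assumption on the randomiser. Every optimal randomiser comes from a weighted $2$-design, and from a symmetrical block design if it has only $v$ outputs. Each of a set of disjoint pairs of unequal probabilities in a worst-case input forces one further degree of balance, so $2$-designs are not always enough. For every $t\geq5$ we find an $\ell_p^p$ loss and privacy levels at which the optimal randomisers are exactly the weighted $t$-designs of one block size. For the expected largest error on small events, optimality can require $\Omega(\sqrt{v/\log v})$ bits per user, where squared error needs $O(\log v)$. For high moments of total variation on large odd alphabets, only mixtures of complete designs are optimal, and $\Theta(v)$ bits are required.
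\end{abstract}

\section{Introduction}

A server that wants population statistics need not see any individual's data. Under local differential privacy (LDP)~\cite{dwork,kasi}, each user randomises their own value and sends only the result. The choice of randomiser fixes both the accuracy of the statistics and the length of each message, so it is useful to know how much freedom remains once we insist on the best accuracy.

\begin{definition}[Local differential privacy~\cite{kasi}]
A \emph{local randomiser} on $[v]=\{1,\dots,v\}$ with $b$ outputs is a $b\times v$ matrix $Q$ of probabilities $Q_{yi}=\Pr[Y=y\mid X=i]$ with no zero row. It is \emph{$\eps$-LDP} if $Q_{yi}\leq e^\eps Q_{yj}$ for all $y,i,j$.
\end{definition}

Throughout, $v\geq2$, $\eps>0$, and all randomisers are $\eps$-LDP. Each of $n$ users draws an independent sample from an unknown distribution $\mu$ on $[v]$, applies the same $Q$ with private coins, and sends the output using $\lceil\log_2b\rceil$ bits. The server forms an arbitrary estimate $\hat\mu\in\R^v$. The loss is $\|\hat\mu-\mu\|^r$, where $r\geq1$ and $\|\cdot\|$ is any norm invariant under permutations of the coordinates.

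\begin{definition}[Minimax optimality]
The \emph{risk} of $Q$ is
\[
R(Q)=\lim_{n\to\infty}n^{r/2}\inf_{\hat\mu}\sup_\mu\E\|\hat\mu-\mu\|^r .
\]
We call $Q$ \emph{optimal} if $R(Q)=R^*$, where $R^*$ is the infimum of the risk over all randomisers.
\end{definition}

Optimality thus means attaining the exact leading constant, as in~\cite{yebarg19,park}. The limit exists by Lemma~\ref{risk}. For the $\ell_2^2$ loss it is the trace criterion used in~\cite{chai,gentle}.

\begin{definition}[Weighted designs]
Blocks $B_1,\dots,B_b\subset[v]$ with positive weights form a \emph{weighted $t$-design} if, for each $j\leq t$, the total weight of the blocks containing a given $j$-set is the same for all $j$-sets. We call $t$ the \emph{strength}. A $2$-design with equal weights and one block size $k$ is a \emph{balanced incomplete block design} (BIBD), and it is \emph{symmetrical} if $b=v$. We allow the trivial sizes $k=1$ and $k=v-1$.
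\end{definition}

If all blocks have size $k$ and $t\geq k$, then every $k$-set has the same total weight, and the design is \emph{complete}.

Gentle~\cite{gentle} showed that an $\ell_2^2$-optimal matrix with two distinct entries and equally many large entries in each row comes from a BIBD, which is symmetrical when $b\leq v$. That paper leaves open whether other norms admit different optimal constructions.

In Theorem~\ref{main} we prove necessity for all the losses above, for all $v$ and $\eps$, and without hypotheses on the matrix. The theorem also shows how the required strength grows as the worst-case input departs from uniformity. Section~\ref{stronger} gives three consequences.
\begin{itemize}
\item For each $t\geq5$ there are an $\ell_p^p$ loss and privacy levels at which strength $t$ is \emph{necessary and sufficient}. For example, $t=5$ for $p=4$ and $t=6$ for $p=3$ (Theorem~\ref{lp}).
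\item For the expected largest error on events of at most $m$ points, every optimal randomiser can need $\Omega(\sqrt{v/\log v})$ bits (Theorem~\ref{events}).
\item At every fixed $\eps$, for large odd $v$, high moments of total variation force complete designs, and hence $\Theta(v)$ bits (Theorem~\ref{complete}).
\end{itemize}

\section{Prior work}

The known exactly optimal protocols belong to one family. Write $\gamma=e^\eps$, $\kappa=e^\eps-1$, and $a^B=\one+\kappa\one_B$ for $B\subset[v]$. Let $Q_y\in\R^v$ be row $y$ of $Q$.

\begin{definition}[Block randomiser, after~\cite{kov,park}]
A randomiser is \emph{built on} the nonempty proper subsets $B_1,\dots,B_b$ of $[v]$ with weights $w_y>0$ if $Q_y=w_ya^{B_y}$ for every $y$.
\end{definition}

Randomised response~\cite{warner} is built on the singletons. Subset Selection~\cite{wang,yebarg18}, which we denote by $S_k$, is built on all $k$-sets with equal weights. Ye and Barg~\cite{yebarg19} proved it optimal for the $\ell_p^p$ loss with $1\leq p\leq2$, for a suitable rounding $k$ of $v/(\gamma+1)$. Chai and Nayak~\cite{chai} gave a spectral criterion for optimality under $\ell_2^2$. Rates for the $\ell_\infty$ loss are studied in~\cite{canonne}.

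Subset Selection has long messages. Hadamard Response~\cite{acharya} and Projective Geometry Response~\cite{feldman} shorten them by using symmetrical designs. Park, Nam and Lee~\cite{park} showed that every BIBD of the right block size is $\ell_2^2$-optimal, and Gentle~\cite{gentle} proved the converse described above. Paterson and Stinson~\cite{paterson} give an account of these results. Pan~\cite{pan} used unequal weights to attain the optimal $\ell_2^2$ error with at most $\binom v2+1$ outputs. For that loss, then, about $2\log_2v$ bits always suffice.

For more general losses, earlier work restricts the search for an optimum. Kairouz, Oh and Viswanath~\cite{kov} introduced the reduction to two-valued rows, which Ye and Barg~\cite{yebarg18} applied to estimation. Nam, Park and Lee~\cite{nam} show that, for an invariant decision problem, it is enough to search among invariant block randomisers. These reductions locate one optimum. Our question concerns all optima, including those with few outputs and no symmetry.

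Two of our tools are classical. Averaging a convex invariant function of an information matrix over permutations is Kiefer's method in experimental design~\cite{kiefer}. We use its equality case at a non-uniform input, where the information depends on all moments of the blocks. Our bound on the number of outputs uses Delsarte's harmonic description of designs~\cite{delsarte} and a linear programming argument in a single degree, as was done on the sphere in~\cite{bannai}.

\section{Optimal local protocols}

Let $u$ be the uniform distribution, $H=\{x\in\R^v:\sum_ix_i=0\}$, and $x(B)=\sum_{i\in B}x_i$. We write $|x|$ for the Euclidean norm and a prime on a vector for its transpose. Define
\[
K_Q(\mu)=\sum_y\frac{Q_yQ_y'}{Q_y\cdot\mu}.
\]
All entries of $Q$ are positive, so $K_Q$ is smooth on the closed simplex. The \emph{Fisher information} $\I_Q(\mu)$ is the restriction to $H$ of the quadratic form $x\mapsto x'K_Q(\mu)x$. It determines $K_Q(\mu)$, because $K_Q(\mu)\mu=\one$ and $\R^v=H\oplus\R\mu$. It is positive definite exactly when $Q$ has rank $v$. If the rank is smaller, two input distributions are indistinguishable and $R(Q)=\infty$, so we assume rank $v$ from now on.

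For a positive definite form $\I$ on $H$, put $\Phi(\I)=\E\|Z\|^r$, where $Z$ is the centred Gaussian vector on $H$ with covariance $\I^{-1}$. Write $\Sigma_Q(\mu)$ for the $v\times v$ covariance matrix $\I_Q(\mu)^{-1}$, and $\Phi_Q(\mu)=\Phi(\I_Q(\mu))$. Finally, let
\[
T_\nu(y)=\nu+\frac{\Sigma_Q(\nu)Q_y}{Q_y\cdot\nu}.
\]

\begin{lemma}\label{risk}
The statistic $T_\nu$ has mean $\mu$ under every input distribution $\mu$, and covariance $\Sigma_Q(\nu)$ under $\nu$. If a real statistic $T$ has mean $z\cdot\mu$ under every $\mu$, then
\begin{equation}\label{cr}
\Var_\mu T\geq z'\Sigma_Q(\mu)z,
\end{equation}
with equality only for $T=z\cdot T_\mu$. Moreover, $R(Q)=\max_\mu\Phi_Q(\mu)$.
\end{lemma}
\begin{IEEEproof}
These facts are standard. The first follows from $K_Q(\nu)\nu=\one$. For~\eqref{cr}, take $x=\Sigma_Q(\mu)z$ and apply the Cauchy--Schwarz inequality, with its equality case, to $z\cdot x=\sum_y(T(y)-z\cdot\mu)(Q_y\cdot x)$.

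The local asymptotic minimax theorem~\cite[Theorem 8.11]{vdv} bounds the limit inferior of the normalised risk below by $\Phi_Q(\mu)$ at each interior $\mu$. Continuity extends this to the boundary. For the upper bound, average $T_u$ over the first $\lceil\sqrt n\rceil$ reports and project onto the simplex to obtain $\nu$. Then average $T_\nu$ over the other reports. The map $\nu\mapsto T_\nu$ is bounded and continuous. Along any sequence $\mu_n\to\mu$, the central limit theorem, applied conditionally on $\nu$, shows that $\sqrt n(\hat\mu-\mu_n)$ tends to $N(0,\Sigma_Q(\mu))$. Hoeffding's inequality gives convergence of moments.
\end{IEEEproof}

We call a maximiser of $\Phi_Q$ a \emph{worst case} of $Q$.

\begin{lemma}\label{convex}
The function $\Phi$ is strictly convex. If $\I_1\succeq\I_0$ and $\I_1\neq\I_0$, then $\Phi(\I_1)<\Phi(\I_0)$.
\end{lemma}
\begin{IEEEproof}
Choose a basis $z_1,\dots,z_{v-1}$ of $H$ that diagonalises two given forms. A form with diagonal entries $d_i$ in this basis has $\Phi=F(d_1^{-1/2},\dots,d_{v-1}^{-1/2})$, where $F(x)=\E\|\sum_ix_ig_iz_i\|^r$ and the $g_i$ are independent standard normals. The function $F$ is convex and even in each coordinate, hence nondecreasing on the positive orthant. It is also real-analytic there and unbounded in each coordinate, hence strictly increasing in each. Both claims follow because $d^{-1/2}$ is strictly convex and strictly decreasing.
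\end{IEEEproof}

A \emph{mixture} of randomisers chooses one at random and reports its label along with its output. The matrix $K_Q(\mu)$ is affine under mixing. Let $\pi Q$ be $Q$ with its inputs relabelled by a permutation $\pi$, and let $\bar Q$ be the uniform mixture of all the $\pi Q$. Merging proportional rows does not change $K_Q$. After such merging, the symmetrisation of a block randomiser is a mixture of the $S_k$.

\begin{lemma}\label{props}
Optimal randomisers exist, and each optimal $Q$ has the following properties.
\begin{enumerate}
\item It is a block randomiser, and $\bar Q$ is optimal.
\item At every worst case $\mu$ of $\bar Q$, the matrix $K_{\pi Q}(\mu)$ does not depend on $\pi$.
\item For every randomiser $P$, some worst case $\mu$ of $\bar Q$ has $\Phi_P(\mu)\geq R^*$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
A row divided by its least entry lies in $[1,\gamma]^v$, so every row is a positive combination of vectors $a^B$. We may use only nonempty proper $B$, since $a^B+a^{[v]\setminus B}$ is constant. Split the row into these parts. By Cauchy--Schwarz, this increases $\I_Q(\mu)$ in the semidefinite order, and leaves it unchanged only if the parts are proportional. Unless the row was already a multiple of one such $a^B$, Lemma~\ref{convex} shows that $\Phi_Q$ drops at every $\mu$, and so does its maximum.

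Next, convexity and invariance of the norm give
\[
\Phi_{\bar Q}(\mu)\leq\frac1{v!}\sum_\pi\Phi_{\pi Q}(\mu)\leq R(Q).
\]
Hence $R^*$ is the minimum of a continuous function over the compact set of mixtures of the $S_k$. This proves existence and item 1. If $Q$ is optimal and $\mu$ is a worst case of $\bar Q$, both inequalities are equalities. Strict convexity makes all the $\I_{\pi Q}(\mu)$ equal, which proves item 2.

If item 3 fails, the open set $U=\{\Phi_P<R^*\}$ contains every worst case of $\bar Q$. Off $U$, the function $\Phi_{\bar Q}$ is bounded away from $R^*$. For small $\theta>0$ we then have $(1-\theta)\Phi_{\bar Q}+\theta\Phi_P<R^*$ everywhere. The corresponding mixture has risk below $R^*$, a contradiction.
\end{IEEEproof}

We finish with some formulas for Subset Selection. Put
\[
\tau_k=\frac{\kappa}{1+\kappa k/v},\qquad c_k=\frac{k(v-k)}{v(v-1)},\qquad \iota_k=\tau_k^2c_k .
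\]

\begin{lemma}\label{ss}
Let $B$ be a uniformly random $k$-set, $\mu=u+h$, and $x\in H$. Under $\mu$, the output of $S_k$ has density $1+\tau_kh(B)$ with respect to the law of $B$, and
\begin{equation}\label{info}
x'K_{S_k}(\mu)x=\tau_k^2\,\E\frac{x(B)^2}{1+\tau_kh(B)}=\tau_k\,\E\frac{x(B)^2}{1/\kappa+\mu(B)}.
\end{equation}
Also $\E\,x(B)^2=c_k|x|^2$ and, for $v\geq3$,
\begin{equation}\label{third}
\E\,x(B)^2h(B)=c_k\frac{v-2k}{v-2}\sum_ih_ix_i^2.
\end{equation}
If $Q$ is built on any weighted $2$-design with block size $k$, then
\begin{equation}\label{linear}
\Sigma_Q(\mu)_{ii}\leq\frac{q_i(1-q_i)}{(\tau_kc_k)^2},\qquad q_i=\frac kv+\tau_kc_kh_i .
\end{equation}
\end{lemma}
\begin{IEEEproof}
The density and~\eqref{info} follow from the definitions. Let $\rho_j$ be the probability that $B$ contains $j$ given points. Expanding and using $\sum_ix_i=0$ gives
\[
\E\,x(B)^2=(\rho_1-\rho_2)|x|^2,\qquad
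\E\,x(B)^2\one_{i\in B}=(\rho_2-\rho_3)|x|^2+(\rho_1-3\rho_2+2\rho_3)x_i^2 .
\]
These yield both moment identities. In a $2$-design, the reported block contains $i$ with probability $q_i$. Rescale this indicator to estimate $\mu_i$ and apply~\eqref{cr}.
\end{IEEEproof}

Thus $\I_{S_k}(u)$ is $\iota_k$ times the identity, and
\begin{equation}\label{phi}
\iota_k=\frac v{v-1}\varphi(k/v),\qquad\varphi(\rho)=\frac{\kappa^2\rho(1-\rho)}{(1+\kappa\rho)^2},\qquad\frac{d\varphi}{d\rho}=\frac{\kappa^2(1-(\gamma+1)\rho)}{(1+\kappa\rho)^3}.
\end{equation}
Let $\mathcal K$ be the set of sizes $1\leq k\leq v-1$ that maximise $\iota_k$. Each is the floor or ceiling of $v/(\gamma+1)$.

\section{Necessity of designs}

The \emph{spread} of $\mu$ is the largest number of disjoint pairs $\{i,i'\}$ with $\mu_i\neq\mu_{i'}$. It is zero only for $u$. A \emph{pair product} of degree $d$ is a function
\[
\psi(B)=\prod_{l=1}^d(\one_{i_l\in B}-\one_{i_l'\in B})
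\]
in which the $2d$ points are distinct. We use Delsarte's criterion in the following form~\cite{delsarte,filmus}: a weighted family of $k$-sets is a $t$-design if and only if $\sum_yw_y\psi(B_y)=0$ for all pair products of degrees $1,\dots,t$. Pair products of degree above $\min(k,v-k)$ vanish on every $k$-set.

\begin{theorem}\label{main}
Fix $v\geq2$, $\eps>0$, $r\geq1$ and a permutation-invariant norm. Let $Q$ be optimal, and let $s$ be the spread of any worst case of $\bar Q$. Then $Q$ is built on blocks $B_y$ with weights $w_y$, and the following hold.
\begin{enumerate}
\item For each $0\leq j\leq s$ there is a function $\omega_j$, positive on $\{j,\dots,v-j\}$ and zero elsewhere, such that
\begin{equation}\label{harm}
\sum_yw_y\,\omega_j(|B_y|)\,\psi(B_y)=0
\end{equation}
for every pair product $\psi$ of degree $j+2$. With the weights $w_y\omega_0(|B_y|)$, the blocks form a weighted $2$-design.
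\item If all blocks have one size, they form a weighted $(s+2)$-design with weights $w_y$. If there are at most three sizes, the blocks of each size form a weighted $s$-design with these weights.
\item If $u$ is the only worst case of $\bar Q$, then every block size lies in $\mathcal K$.
\item We have $b\geq v$. If $b=v$, the weights are equal and the blocks form a symmetrical BIBD with block size in $\mathcal K\cup\{1,v-1\}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Lemma~\ref{props} gives the blocks. Let $\mu$ be the chosen worst case. Call a function $F$ on subsets of $[v]$ \emph{balanced} if $\sum_yw_yF(\pi B_y)$ does not depend on $\pi$. The balanced functions form a permutation-invariant vector space. If a balanced function changes sign under a transposition, its weighted sum is zero.

Write $a_i$ for the function $B\mapsto a_i^B$, and put
\[
f(B)=\frac1{1+\kappa\mu(B)}=\int_0^\infty e^{-\sigma}\prod_{i\in B}e^{-\sigma\kappa\mu_i}\,d\sigma .
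\]
Item 2 of Lemma~\ref{props} says that every $a_ia_lf$ is balanced. Hence $a_ia_lg$ is balanced for all $i,l$ and all $g$ in the span $V$ of the relabellings of $f$.

\emph{Item 1.} Choose $j$ disjoint pairs with $\mu_{i_l}>\mu_{i_l'}$. Let $U$ be their union and $\psi$ their pair product. Starting from $f$, apply for each pair the operator $g\mapsto g\circ(i_l\ i_l')-g$. Then average over the permutations of $[v]\setminus U$. The integral shows that the result is $\psi(B)\omega_j(|B|)$, where
\begin{equation}\label{omega}
\omega_j(k)=\int_0^\infty e^{-\sigma}\prod_{l=1}^j\bigl(e^{-\sigma\kappa\mu_{i_l'}}-e^{-\sigma\kappa\mu_{i_l}}\bigr)\,\E\,e^{-\sigma\kappa\mu(D)}\,d\sigma\in(0,1]
\end{equation}
for $j\leq k\leq v-j$, and $D$ is a uniformly random $(k-j)$-subset of $[v]\setminus U$. By relabelling, $\psi\omega_j\in V$ for every pair product $\psi$ of degree $j$. Multiplying by $(a_i-a_{i'})(a_l-a_{l'})$ for four new points proves~\eqref{harm}.

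Taking $j=0$, the function $\omega_0a_i^2=\omega_0(1+(\gamma^2-1)\one_{i\in B})$ is balanced. So is $\omega_0$, which depends only on $|B|$, and therefore so is $\omega_0\one_{i\in B}$. Expanding $\omega_0a_ia_l$ now shows that $\omega_0\one_{i,l\in B}$ is balanced. This is the $2$-design property.

\emph{Item 2.} With one block size, \eqref{harm} gives Delsarte's criterion in degrees $2,\dots,s+2$. Degree $1$ holds because the columns of $Q$ have equal sums.

For the second claim, let $\psi$ have degree $1\leq j\leq s$ and first pair $(i,i')$. Wherever $\psi\neq0$ we have $a_i+a_{i'}=\gamma+1$, while $\sum_la_l=v+\kappa|B|$ always. Multiply $\psi\omega_j$ by the quadratic monomials in these two sums. It follows that $\psi\omega_j$ times any polynomial in $|B|$ of degree at most two is balanced. Such a polynomial can isolate any one of three sizes, and Delsarte's criterion applies to that size.

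\emph{Item 3.} The form $\I_{\bar Q}(u)$ is the identity times a weighted average of the $\iota_k$ over the sizes used. If one size lies outside $\mathcal K$, then $\Phi_{S_k}(u)<\Phi_{\bar Q}(u)=R^*$ for $k\in\mathcal K$. This contradicts item 3 of Lemma~\ref{props}.

\emph{Item 4.} Since $Q$ has rank $v$, we have $b\geq v$. Suppose $b=v$, so that the rows are independent. We have $\sum_yQ_y=\one$, and item 1 shows that $\sum_y\omega_0(|B_y|)Q_y$ is a multiple of $\one$. Thus $\omega_0(|B_y|)$ is constant. But $\omega_0(k)$ is the mean of $f$ over the $k$-sets, which strictly decreases with $k$. All blocks therefore have one size $k$.

The $2$-design property now makes $K=K_Q(u)$ a combination of the identity and the all-ones matrix. As $Q$ is invertible, $QK^{-1}Q'=\operatorname{diag}(Qu)$. The diagonal entries give
\[
w_y\,(a^{B_y})'K^{-1}a^{B_y}=1+\kappa k/v .
\]
The quadratic form depends only on $k$, so the weights are equal and the design is a symmetrical BIBD.

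Finally, let $2\leq k\leq v-2$. If $k=2$, the design needs $\binom v2>v$ blocks, so $k\geq3$. If $\bar Q$ had a non-uniform worst case, item 2 would give a $3$-design. Deleting a point from the $k$ blocks through it would leave a BIBD on $v-1>k$ points, contrary to Fisher's inequality. Hence item 3 applies, and $k\in\mathcal K$.
\end{IEEEproof}

To recover the result of~\cite{gentle}, take the $\ell_2^2$ loss. For $\bar Q$, the mean of $|T_u-u|^2$ is the same under every input. Thus~\eqref{cr} gives $\tr\Sigma_{\bar Q}(\mu)\leq\tr\Sigma_{\bar Q}(u)-|\mu-u|^2$, and $u$ is the only worst case. Every optimal randomiser therefore comes from a weighted $2$-design with sizes in $\mathcal K$. If it has two distinct entries and one block size, its weights are equal and the design is a BIBD.

\section{Necessity of stronger designs}\label{stronger}

\subsection{Strength $t$ for the $\ell_p^p$ loss}

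We first show that the strength $s+2$ in Theorem~\ref{main} can be exactly what optimality requires.

\begin{theorem}\label{lp}
Fix integers $m\geq3$ and $k\geq m+2$. Take the loss $\|\cdot\|_p^p$ and the privacy level given by
\[
p=2+\frac2{m-2},\qquad e^\eps=1+\frac{2v^2}{(m-1)k^2}.
\]
For all large $v$, a randomiser is optimal if and only if it is built on a weighted $(m+2)$-design with block size $k$. The least number of outputs of an optimal randomiser is $\Theta(v^{m+2})$.
\end{theorem}
\begin{IEEEproof}
Implied constants may depend on $m$ and $k$. We divide $\Phi$ by the $p$th absolute moment of a standard normal, so that $\Phi_Q(\mu)=\sum_i\Sigma_Q(\mu)_{ii}^{p/2}$. Let $u_A$ be the uniform distribution on an $m$-set $A$.

\emph{Step 1: the information at $u_A$.} Under the permutations preserving $A$, the space $H$ splits into three inequivalent irreducible parts. These are the vectors supported on $A$, the line spanned by $\one_A/m-\one_{A^c}/(v-m)$, and the vectors supported on $A^c$. So $\I_{S_l}(u_A)$ acts on them by scalars $\alpha_l,\beta_l,\zeta_l$. Let $B$ be a uniformly random $l$-set and $X=|B\cap A|$. By~\eqref{info},
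\begin{gather*}
\alpha_l=\frac{\tau_l}{m-1}\E\frac{X(m-X)}{m/\kappa+X},\qquad
\beta_l=\frac{\tau_lv}{v-m}\E\frac{(X-ml/v)^2}{m/\kappa+X},\\
\zeta_l=\frac{\tau_lm}{(v-m)(v-m-1)}\E\frac{(l-X)(v-m-l+X)}{m/\kappa+X}.
\end{gather*}
Here $\tau_ll/v=1-1/(1+\kappa l/v)$. The mean of $(m-X)\one_{X\geq1}$ is $m$ times the probability that $B$ meets $A$ but misses its first point. Splitting by the first point of $A$ that lies in $B$ gives
\[
\E\,(m-X)\one_{X\geq1}=\frac{ml}v\sum_{j=1}^{m-1}\prod_{i=1}^j\Bigl(1-\frac{l-1}{v-i}\Bigr).
\]
In $\beta_l$, the terms with $X\geq1$ contribute $O(1)$. Consequently, uniformly in $1\leq l\leq v-1$,
\begin{equation}\label{unif}
\frac{\alpha_l}m\leq1-\frac{l-1}v,\qquad\beta_l\leq(1+o(1))\frac{m\kappa l}v,\qquad\zeta_l\leq2\kappa .
\end{equation}
For fixed $l$, the same formulas give
\begin{equation}\label{fixed}
\frac{\alpha_l}m=1-\frac{(m-1)k^2/l+m(l-1)}{2v}+O(v^{-2}),\qquad\beta_l\sim\frac{m\kappa l}v,\qquad\zeta_l\sim\kappa .
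\end{equation}

\emph{Step 2: among mixtures of the $S_l$, only $S_k$ minimises $\Phi$ at $u_A$.} A mixture has averaged eigenvalues $\alpha,\beta,\zeta$, and $\Phi=mV_1^{p/2}+(v-m)V_2^{p/2}$, where
\[
V_1=\frac{m-1}{m\alpha}+\frac{v-m}{mv\beta},\qquad V_2=\frac{v-m-1}{(v-m)\zeta}+\frac m{v(v-m)\beta}.
\]
At $S_k$ we have $V_1\to(m-1)/m^2$ and $V_2=O(v^{-2})$. Since $p>2$ and $\beta_k\sim2mv/((m-1)k)$, the negative gradient of $\Phi$ in $(\alpha,\beta,\zeta)$ at this point is a positive multiple of
\[
\Bigl(\frac vm,\ \frac{(1+o(1))k}{2\beta_k},\ o(v^{-2})\Bigr).
\]
Let $D_l$ be the inner product of this vector with $(\alpha_l-\alpha_k,\beta_l-\beta_k,\zeta_l-\zeta_k)$. By~\eqref{unif},
\[
D_l\leq-l+(1/2+o(1))l+O(1),
\]
which is negative once $l$ exceeds a constant. For each remaining $l$, \eqref{fixed} gives $D_l\to-(m-1)(l-k)^2/(2l)$. So for large $v$ we have $D_l<0$ for every $l\neq k$. Convexity proves the claim. In particular, $R^*\geq\Phi_{S_k}(u_A)$.

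\emph{Step 3: inputs far from every $u_A$.} Let $Q$ be built on a weighted $(m+2)$-design with block size $k$. We show that $\Phi_Q(\mu)\leq\Phi_{S_k}(u_A)$ for every $\mu$.

Put $\chi(x)=(x(1-x))^{p/2}$. By the choice of $p$, the ratio $\chi(x)/x$ has a unique, nondegenerate maximum $\chi^*$ at $x=1/m$. Hence the second derivative of $\chi$ is negative there, and $\sum_i\chi(\mu_i)\leq\chi^*$. Near-equality forces almost all the mass onto coordinates close to $1/m$. So for each $\eta>0$ there is $\eta_1>0$, independent of $v$, such that $\sum_i\chi(\mu_i)\leq\chi^*-\eta_1$ whenever $\|\mu-u_A\|_1\geq\eta$ for all $A$.

By~\eqref{linear}, $\Sigma_Q(\mu)_{ii}\leq\mu_i(1-\mu_i)+O(1/v)$. The triangle inequality in $\ell_{p/2}$ gives $\Phi_Q(\mu)\leq\sum_i\chi(\mu_i)+o(1)$. Since $\Phi_{S_k}(u_A)\to\chi^*$, this settles all such $\mu$.

\emph{Step 4: inputs with $\|\mu-u_A\|_1<\eta$.} Let $T$ be the statistic $T_{u_A}$ of $S_k$, viewed as a function of the block. Its coordinates are
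\begin{align*}
T_i&=\frac1m+\frac m{m/\kappa+X}\Bigl(\frac{\one_{i\in B}-X/m}{\alpha_k}+\frac{X-mk/v}{m\beta_k}\Bigr)&&(i\in A),\\
T_i&=\frac m{m/\kappa+X}\Bigl(\frac{\one_{i\in B}-(k-X)/(v-m)}{\zeta_k}-\frac{X-mk/v}{(v-m)\beta_k}\Bigr)&&(i\notin A).
\end{align*}
A moment of $T_i$ under input $j$ is a design average of a function of $B\cap(A\cup\{i,j\})$. This involves at most $m+2$ points, so the moment is the same for $Q$ as for $S_k$. Thus $T$ is unbiased for $Q$. Let $M_{ij}$ be the mean of $T_i^2$ under input $j$. Then~\eqref{cr} gives
\[
\Phi_Q(\mu)\leq G(\mu):=\sum_i\Bigl(\sum_jM_{ij}\mu_j-\mu_i^2\Bigr)^{p/2},\qquad G(u_A)=\Phi_{S_k}(u_A).
\]

By~\eqref{fixed}, for $i\in A$ we have $T_i=o(1)$ if $X=0$, and $T_i=\one_{i\in B}/X+o(1)$ otherwise. For $i\notin A$ we have $|T_i|\leq2\cdot\one_{i\in B}+O(1/v)$. Under input $j$, the block contains $j$ with probability $1-O(1/v)$ and any other given point with probability $O(1/v)$. Uniformly in $j$, therefore,
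\[
M_{ij}=\one_{i=j}+o(1)\quad(i\in A),\qquad M_{ij}=O(\one_{i=j}+1/v)\quad(i\notin A).
\]

Let $\delta=\mu(A^c)$, and obtain $\mu^\circ$ by moving this mass evenly onto $A$. For $i\in A$, the variance of $T_i$ at $\mu^\circ$ exceeds that at $\mu$ by
\[
\frac\delta m\bigl(1-\mu_i-\mu_i^\circ+o(1)\bigr).
\]
As $m\geq3$, for small $\eta$ these terms of $G$ gain $\Omega(\delta)$ from the move. For $i\notin A$, symmetry shows that the variance at $\mu^\circ$ is $V_2$. At $\mu$ it is at most $V_2+O(\mu_i+\delta/v)$. So these terms lose only $O(\delta(V_2+\eta)^{p/2-1})$ in total. For a small fixed $\eta$ and large $v$, it follows that $G(\mu)\leq G(\mu^\circ)$.

On the distributions supported on $A$, the terms with $i\notin A$ are constant. Near $u_A$, the sum of the other terms converges, with two derivatives, to $\sum_{i\in A}\chi(\mu_i)$. For small $\eta$ and large $v$, the function $G$ is therefore concave on the $\eta$-neighbourhood of $u_A$ in this face. It is also symmetric there, so $G(\mu^\circ)\leq G(u_A)$.

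\emph{Conclusion.} Steps 2--4 show that $Q$ is optimal and that $R^*=\Phi_{S_k}(u_A)$. Conversely, by Step 2 every optimal randomiser has symmetrisation $S_k$. Then $u_A$ is a worst case of spread $m$, and Theorem~\ref{main} gives strength $t=m+2$. Such a design covers every $t$-set, so it has at least $\binom vt/\binom kt$ blocks. Carath\'eodory's theorem for cones, applied to the complete design, gives one with at most $\binom vt$ blocks.
\end{IEEEproof}

\subsection{Communication for the error on small events}

The norm
\[
\|x\|_{[m]}=\max_{|A|\leq m}|x(A)|
\]
measures the largest error on an event of at most $m$ points. It is the $\ell_\infty$ norm for $m=1$. On $H$ it is the total variation norm for $m\geq\lfloor v/2\rfloor$.

\begin{theorem}\label{events}
There is an absolute constant $C$ with the following property. If $Cm\log v\leq e^\eps\leq v/(Cm)$, then every randomiser that is optimal for the loss $\|\cdot\|_{[m]}$ satisfies
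\[
\log b\geq\frac mC\log\frac v{me^\eps}.
\]
\end{theorem}

Taking $e^\eps=Cm\log v$, with $m$ a small multiple of $\sqrt{v/\log v}$, gives $\Omega(\sqrt{v/\log v})$ bits. Taking $m=\lceil\log v\rceil$ gives $\Omega(\log^2v)$ bits already at $\eps=O(\log\log v)$. The proof places no restriction on the number of block sizes. It uses a standard type of estimate for Krawtchouk polynomials.

\begin{lemma}\label{kraw}
Let $2\leq d\leq N$ with $d$ even, and let $\xi\in\{-1,0,1\}^N$. The $d$th elementary symmetric polynomial satisfies $E_d(\xi)\geq-(e^5N/d)^{d/2}$.
\end{lemma}
\begin{IEEEproof}
By parity we may assume $D=\sum_l\xi_l\geq0$. Let $N_1$ be the number of nonzero entries and $g(z)=\prod_l(1+z\xi_l)$. From $(1-z^2)\,dg/dz=(D-N_1z)g$, the numbers $P_l=l!\,E_l(\xi)$ satisfy
\[
P_{l+1}=DP_l-l(N_1-l+1)P_{l-1},\qquad P_0=1,\quad P_1=D.
\]
If $D\geq2\sqrt{dN}$, induction gives $P_{l+1}\geq DP_l/2>0$ for $l<d$. Otherwise, on the circle $|z|=\sqrt{d/N}$ we have $|g(z)|^2\leq\exp(2|z|D+|z|^2N)\leq e^{5d}$, and Cauchy's coefficient bound applies.
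\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{events}]
Implied constants are absolute, and $C$ is chosen large at the end. Let $Q$ be optimal.

\emph{Step 1: a comparison randomiser.} Let $k=\lceil v/\gamma\rceil$. Then $1/4\leq\tau_kc_k\leq1$, so~\eqref{linear} gives $\Sigma_{S_k}(\mu)_{ii}\leq16(\mu_i+2/\gamma)$. The corresponding Gaussian vector has $|Z_i|\leq4(\sqrt{\mu_i}+\sqrt{2/\gamma})|g_i|$ for standard normals $g_i$, which may be dependent.

For $\theta>0$, let $L$ be the number of points with $\mu_i\geq\theta/m$. On these points, $\sum\sqrt{\mu_i}|g_i|$ has mean at most $\sqrt L$. On any $m$ of the other points, H\"older's inequality bounds this sum by $m^{3/4}(\sum_{\mu_i<\theta/m}\mu_i^2g_i^4)^{1/4}$. Also $\E\max_i|g_i|\leq\sqrt{2\log(2v)}$. Hence
\begin{equation}\label{compare}
\Phi_{S_k}(\mu)\leq4\sqrt m\Bigl(\sqrt{L/m}+(3\theta)^{1/4}+2\sqrt{m\log(2v)/\gamma}\Bigr).
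\end{equation}
Taking $\theta=1$, so that $L\leq m$, shows that $R^*\leq10\sqrt m$.

\emph{Step 2: a large block of large weight.} Any two columns of $\bar Q$ are at total variation distance
\[
\eta=\kappa\sum_yw_yc_{|B_y|}\leq1 .
\]
Let $\nu$ be uniform on $2m$ points, and let $i,j$ be two of them. Since $\bar Q_y\cdot\nu\geq|\bar Q_{yi}-\bar Q_{yj}|/(2m)$, the form $\I_{\bar Q}(\nu)$ is at most $4m\eta$ at the vector $\one_{\{i\}}-\one_{\{j\}}$. By Cauchy--Schwarz, $\Sigma_{\bar Q}(\nu)_{ii}\geq1/(4m\eta)$. The norm $\|x\|_{[m]}$ is at least half the sum of any $m$ of the $|x_i|$, so $R^*\geq\sqrt{m/(8\pi\eta)}$. It follows that
\[
R^*\geq\sqrt m/6\qquad\text{and}\qquad\eta\geq1/3000 .
\]

Put $N=\lceil v/(6000\gamma)\rceil$. We have $\sum_yw_y\leq1$ and $c_l\leq\min(l,v-l)/v$. The blocks with $\min(|B_y|,v-|B_y|)<N$ thus contribute at most $1/6000$ to $\eta$. Some block $B$ therefore has $N\leq|B|\leq v-N$ and weight $w\geq1/(6000\gamma b)$.

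\emph{Step 3: a worst case of large spread.} By item 3 of Lemma~\ref{props}, some worst case $\mu$ of $\bar Q$ has $\Phi_{S_k}(\mu)\geq\sqrt m/6$. Fix $\theta$ by $(3\theta)^{1/4}=1/72$. For large $C$, \eqref{compare} forces $L\geq m/72^2$. Let $j$ be the largest even integer not exceeding $m/72^2$, and put $d=j+2$. Then $m/72^2\leq d\leq3m\leq N$.

At least $v/2$ points have mass at most $2/v\leq\theta/(2m)$. So we can choose the $j$ pairs in~\eqref{omega} with $\mu_{i_l}-\mu_{i_l'}\geq\theta/(2m)$. Restricting that integral to $\sigma\geq m/\kappa$ gives
\[
\omega_j(|B|)\geq(1-e^{-\theta/2})^j\int_{m/\kappa}^\infty e^{-\sigma\gamma}\,d\sigma\geq\frac{e^{-O(m)}}\gamma .
\]

\emph{Step 4: counting outputs.} Match $N$ points $x_l$ of $B$ with $N$ points $x_l'$ outside it, and put $\xi_l(B_y)=\one_{x_l\in B_y}-\one_{x_l'\in B_y}$. The function $E_d(\xi)$ is a sum of pair products of degree $d$. By~\eqref{harm},
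\[
\sum_yw_y\,\omega_j(|B_y|)\,E_d(\xi(B_y))=0 .
\]
The block $B$ contributes $w\,\omega_j(|B|)\binom Nd$. By Lemma~\ref{kraw}, the others contribute at least $-(e^5N/d)^{d/2}$ in total. Using $\binom Nd\geq(N/d)^d$ and $\gamma\leq v\leq b$, we obtain
\[
\Bigl(\frac N{e^5d}\Bigr)^{d/2}\leq\frac1{w\,\omega_j(|B|)}\leq e^{O(m)}\gamma^2b\leq e^{O(m)}b^3 .
\]
Thus $3\log b\geq\frac d2\log\frac v{m\gamma}-O(m)$. Since $d\geq m/72^2$ and $v/(m\gamma)\geq C$, the theorem follows for large $C$.
\end{IEEEproof}

\subsection{Complete designs for high moments}

High moments of the error force the strongest possible design property, even at a fixed privacy level.

\begin{theorem}\label{complete}
Fix $\eps>0$, let $v\geq v_0(\eps)$, and put $m=\lceil v/2\rceil-1$. For all $r\geq r_0(v,\eps)$, every randomiser that is optimal for $\|\cdot\|_{[m]}^r$ is, after merging proportional rows, a mixture of the $S_k$ with $|k-v/(e^\eps+1)|<1$. The least communication of an optimal randomiser is therefore
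\[
\Bigl(h_2\Bigl(\frac1{e^\eps+1}\Bigr)+o(1)\Bigr)v
\]
bits, where $h_2$ is the binary entropy. For odd $v$, the same holds for the loss $\|\cdot\|_1^r$.
\end{theorem}
\begin{IEEEproof}
For odd $v$ we have $\|x\|_1=2\|x\|_{[m]}$ on $H$, so the last claim follows from the first. Implied constants may depend on $\eps$. Let $k^*$ be an integer nearest to $v/(\gamma+1)$.

Put $\Psi(\I)=\max_{|A|\leq m}\Var Z(A)$, and let $g$ be a standard normal. Comparing a maximum with a sum gives
\begin{equation}\label{sandwich}
\Psi\leq\bigl(\Phi/\E|g|^r\bigr)^{2/r}\leq4^{v/r}\Psi .
\end{equation}
Fix a large $v$, and suppose that optimal randomisers $Q_r$ violate the first claim along a sequence $r\to\infty$. Pass to a subsequence on which the $\bar Q_r$ use the same sizes and converge to a mixture $M=\sum_k\theta_kS_k$. By~\eqref{sandwich}, $M$ minimises $\max_\mu\Psi(\I_M(\mu))$ among mixtures, and the worst cases of $\bar Q_r$ accumulate only at maximisers of $\Psi(\I_M(\cdot))$.

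For $|A|\leq m$, put $z=\one_A-(|A|/v)\one$ and $V_A(\mu)=z'\Sigma_M(\mu)z$. Call $(\mu,A)$ \emph{critical} if it maximises $V_A(\mu)$ over both arguments.

\emph{Step 1: critical sets have size $m$.} Write $l=v-2|A|$ and $\mu=u+h$, and put
\[
\iota=\sum_k\theta_k\iota_k,\qquad\Gamma=\frac1{\iota^2}\sum_k\theta_k\tau_k\iota_k\frac{v-2k}{v-2}.
\]
On a block of size $k$, the statistic $z\cdot T_u$ equals $\tau_kz(B)/\iota$. By~\eqref{cr} and~\eqref{third},
\begin{equation}\label{tangent}
V_A(\mu)\leq\frac{v^2-l^2}{4v\iota}+\frac{\Gamma l}vh(A)-h(A)^2,
\end{equation}
with equality at $u$. This holds for any mixture, and always $\iota\leq\kappa^2$ and $|\Gamma|\leq\kappa/\iota$. For $S_{k^*}$ the right side is $O(v)$. Since $M$ is a minimiser, its value at $u$ is also $O(v)$. Hence $\iota=\Theta(1)$ and $\Gamma=O(1)$.

Let $l_0=v-2m\in\{1,2\}$. Comparing a critical pair with $u$ and an $m$-set gives
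\[
\frac{l^2-l_0^2}{4v\iota}\leq\frac{\Gamma l}vh(A)-h(A)^2\leq\frac{\Gamma^2l^2}{4v^2}.
\]
For large $v$ this excludes $l\geq l_0+2$. So $|A|=m$ and $h(A)=O(1/v)$.

\emph{Step 2: a critical $\mu$ is constant on $A$ and on $A^c$.} By Lemma~\ref{risk}, $V_A$ is a minimum of variances, so it is concave. Average $\mu$ over the permutations preserving $A$. This gives a critical pair $(\nu,A)$ with $\nu=u+\delta z$ and $\delta=h(A)/|z|^2=O(v^{-2})$.

By symmetry, $z$ is an eigenvector of every $\I_{S_k}(\nu)$. On blocks of size $k$, the statistic $T=z\cdot(T_\nu-\nu)$ is therefore a positive multiple of $z(B)/(1+\delta\tau_kz(B))$. It is a strictly increasing function of $|B\cap A|$. Its invariance gives $\Var_\mu T=\Var_\nu T=V_A(\nu)=V_A(\mu)$. By the equality case of~\eqref{cr}, there is $x\in H$ with
\[
T(B)\,(a^B\cdot\mu)=a^B\cdot x
\]
for every block $B$ of $M$.

Since $\iota_1,\iota_{v-1}=O(1/v)$, the mixture $M$ uses a size $2\leq k\leq v-2$. Let $i,j$ lie both in $A$ or both in $A^c$. For a $(k-1)$-set $D$ avoiding them, subtract the last identity at $D\cup\{j\}$ from that at $D\cup\{i\}$. We get
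\[
T(D\cup\{i\})(\mu_i-\mu_j)=x_i-x_j .
\]
The first factor takes at least two values as $D$ varies, so $\mu_i=\mu_j$. Hence $\mu=u+\delta z$.

\emph{Step 3: the block sizes.} At a critical pair, expand the denominator in~\eqref{info} and use~\eqref{third}. The eigenvalue of $\I_{S_k}(\mu)$ at $z$ is
\[
\iota_k-\delta\tau_k\iota_k\frac{v-2k}{v-2}\cdot\frac{l_0}v+\frac{\delta^2\tau_k^4}{|z|^2}\,\E\frac{z(B)^4}{1+\delta\tau_kz(B)}=\iota_k+O(v^{-3}),
\]
uniformly in $k$. Here the density in the denominator is at least $1/\gamma$, and $\E\,z(B)^4=O(v^2)$ by Hoeffding's inequality for sampling without replacement~\cite{hoeffding}.

Suppose the $\bar Q_r$ use a size $k$ with $|k-v/(\gamma+1)|\geq1$. By~\eqref{phi}, $\varphi$ is unimodal with negative second derivative at its peak, so $\iota_{k^*}-\iota_k=\Omega(v^{-2})$. Put $\Delta(\mu)=\I_{S_{k^*}}(\mu)-\I_{S_k}(\mu)$. Adding $\sigma\Delta(\mu)$ to $\I_M(\mu)$ then decreases $V_A(\mu)$ to first order in $\sigma$ at every critical pair. By compactness, for some small $\sigma>0$ the perturbed forms are positive definite and
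\[
\max_\mu\Psi(\I_M(\mu)+\sigma\Delta(\mu))<\max_\mu\Psi(\I_M(\mu)).
\]
For large $r$, \eqref{sandwich} now gives $\max_\mu\Phi(\I_{\bar Q_r}(\mu)+\sigma\Delta(\mu))<R(\bar Q_r)$. By convexity this persists for every smaller $\sigma>0$. Once $\sigma$ is below the weight of $S_k$ in $\bar Q_r$, the perturbed form belongs to an actual mixture, contradicting optimality. So all sizes satisfy $|k-v/(\gamma+1)|<1$.

\emph{Step 4: the spread.} There are at most two such sizes, and for large $v$ they are at most $m<v/2$. Hence $\Gamma>0$. The two sides of~\eqref{tangent} are smooth and touch at the interior point $u$, so $V_A$ has nonzero gradient there. Every critical pair thus has $\delta\neq0$, and its distribution has spread $m$.

Having spread at least $m$ is an open condition, so it holds for the worst cases of $\bar Q_r$ when $r$ is large. By item 2 of Theorem~\ref{main}, the blocks of each size in $Q_r$ form a weighted $m$-design. Their size is at most $m$, so this design is complete. This contradicts the choice of $Q_r$. Stirling's formula gives the communication cost.
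\end{IEEEproof}

\section{Future work}

Theorem~\ref{main} gives necessary conditions for every permutation-invariant norm, but we have proved sufficiency of a higher strength only in Theorem~\ref{lp}. It would be interesting to determine the exact strength for every $\ell_p$ norm and privacy level. We also do not know whether Theorem~\ref{events} is tight, or whether a loss with $r=1$ can require more than $v^{1/2+o(1)}$ bits. The exponent $r_0$ in Theorem~\ref{complete} comes from compactness and is not explicit.

Our lower bounds concern exact optimality, and a randomiser with few outputs may miss it by a very small amount. Determining the excess risk as a function of the number of outputs would show how much accuracy the stronger designs provide.

\end{document}
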